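\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\bu}{\mathsf{u}}
\newcommand{\bv}{\mathsf{v}}
\newcommand{\qf}[1]{\Vert#1\Vert}

\begin{document}

\title{A short proof of the open-loop equilibrium conditions for constrained linear-quadratic difference games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns finite-horizon linear-quadratic difference games in which each player faces coupled affine inequality constraints. Mohapatra and Reddy showed that, under a positivity condition on the players' Riccati recursions, a linear complementarity system describes the generalized open-loop Nash equilibria and their costs. We give a short proof of their theorem. One dynamic programming calculation, applied to a player's Lagrangian, yields both the equilibrium inequality and the cost formula. No second complementarity system, change of co-state variables or separate convexity calculation is needed. We also show by examples that the printed statement needs two corrections. Necessity requires each player's conditions to include the constraints that restrict that player's deviations, and a unique equilibrium need not have unique multipliers.
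\end{abstract}

\section{Introduction}
Difference games model agents who steer a common state while pursuing separate objectives \cite{BO}. When the agents draw on a common resource, such as a link or a battery, the choices of one limit the choices of the others. The appropriate solution concept is then the generalized Nash equilibrium. For static games, its existence and its relation to the players' Karush--Kuhn--Tucker (KKT) conditions are classical subjects; see \cite{Rosen,FK}.

For linear-quadratic (LQ) difference games without constraints, open-loop equilibria were analyzed by completion of squares in \cite{JA}. Inequality constraints on controls that do not drive the state were added in \cite{RZ}. Mohapatra and Reddy \cite{MR} treated fully coupled affine constraints and allowed indefinite state weights. Their main result \cite[Theorems 4 and 5]{MR} assumes that certain matrices $Y_k^i$, obtained from Riccati recursions, are positive definite. It characterizes the generalized open-loop Nash equilibria (GOLNE) through a linear complementarity system, called LCS1, and expresses the equilibrium costs by backward recursions. Infinite-horizon and Stackelberg versions of the model were later studied in \cite{M26} and \cite{GR}, respectively.

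\subsubsection*{Contributions}
Our purpose is to prove this result by a shorter route. We keep the positivity condition on $Y_k^i$ and assume that each player's own control weights are invertible. The boundedness and rank hypotheses of \cite{MR} are not used.
\begin{enumerate}
\item In Lemmas \ref{lem:grad} and \ref{lem:min}, we compute the gradient and the minimum value of a player's Lagrangian. Theorem \ref{th:suff} then obtains sufficiency of LCS1 and the cost formula from one chain of inequalities.
\item In Theorem \ref{th:main}, we deduce the full characterization when each player's deviations are limited by that player's own constraints, as in the derivation of LCS1 in \cite{MR}. Corollary \ref{cor:joint} treats deviations limited by the constraints of all players.
\item In Section \ref{sec:examples}, we show that \cite[Theorem 5]{MR} cannot be proved word for word. The two kinds of deviation, which are identified there, give different equilibria. Moreover, uniqueness of the GOLNE does not imply unique solvability of LCS1. We prove that implication when the active constraints are linearly independent.
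\end{enumerate}

\subsubsection*{Novelty and Differences with Previous Literature}
The proof in \cite{MR} first completes squares in the cost. It then builds an auxiliary static game and a second complementarity system, matches the two systems through the substitution $\lambda_k^i=E_k^ix_k+e_k^i$, and invokes Rosen's existence theorem. The second system and the substitution reappear in \cite{M26}.

The shortest related argument that we know is that of Ghosh and Reddy \cite[Lemma 1]{GR}, for the follower in a Stackelberg game without linear cost terms. They isolate the homogeneous part of the cost, complete squares to prove strict convexity, and apply the KKT theorem for convex programs. For the equivalence between optimality and the KKT conditions alone, their argument is about as short as ours. It does not give the cost formula. To reach that formula along the existing route, one adds the co-state substitution and the inhomogeneous completion of squares of \cite[Theorem 1]{MR}. This makes three calculations with the Riccati equation.

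Our proof needs one. The saving comes from never verifying that the controls of LCS1 obey the Riccati feedback law. Dynamic programming gives the minimum value of the Lagrangian, LCS1 gives a stationary point, and a quadratic function that is bounded below takes its minimum value at every stationary point.

The tools themselves are standard. The co-state formula for the gradient and the dynamic programming step are familiar from discrete-time optimal control; see, e.g., \cite{DB}. The latter is also the algebra underlying \cite[Theorem 1]{MR}. The link between positivity in the Riccati recursion and convexity is well known (see, e.g., \cite{VDD}), and passing from a minimizer of the Lagrangian to a constrained minimizer is the classical Lagrangian sufficiency argument \cite{Everett}. We claim only their arrangement into a shorter proof, together with the corrections. The one external result used below is Farkas' lemma.

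Section \ref{sec:game} recalls the game. Subsections \ref{sec:nec} and \ref{sec:suff} prove necessity and sufficiency, Section \ref{sec:examples} contains the counterexamples, and Section \ref{sec:concl} concludes.

\subsubsection*{Notation}
A prime denotes transposition, and $\mathrm{col}\{\cdot\}$ stacks its arguments vertically. As in \cite{MR}, $\qf{a}_A$ stands for $a'Aa$, whether or not $A$ is definite. Vector inequalities are componentwise, and $0\le a\perp b\ge0$ means $a\ge0$, $b\ge0$ and $a'b=0$.

\section{Dynamic game with coupled constraints}\label{sec:game}
Let $\N=\{1,\dots,N\}$ be the set of players and $\K_l=\{0,\dots,K-1\}$ the set of decision stages. The initial state $x_0\in\R^n$ is fixed. Player $i$ selects a strategy $\bu^i=\mathrm{col}\{u_k^i\}_{k\in\K_l}\in\R^{Km_i}$. We write a profile as $\bu=(\bu^i,\bu^{-i})$, where $\bu^{-i}$ lists the strategies of the other players. For $k\in\K_l$, the state and the constraints of Player $i$ are
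\begin{subequations}\label{eq:game}
\begin{align}
x_{k+1}&=A_kx_k+\sum_{j\in\N}B_k^ju_k^j,\label{eq:state}\\
g_k^i(\bu)&:=M_k^ix_k+\sum_{j\in\N}N_k^{ij}u_k^j+r_k^i\ge0,\label{eq:con}
\end{align}
with $g_k^i(\bu)\in\R^{c_i}$. Player $i$ minimizes
\begin{align}
J^i(\bu)&=\sum_{k=0}^{K}\big(\tfrac12\qf{x_k}_{Q_k^i}+{p_k^i}'x_k\big)
+\tfrac12\sum_{k\in\K_l}\sum_{j\in\N}\qf{u_k^j}_{R_k^{ij}}.
\end{align}
\end{subequations}
The matrices $Q_k^i$ and $R_k^{ii}$ are symmetric, and $N_k^{ij}$ is the block written $[N_k^i]_j$ in \cite{MR}. We always regard the state as a function of $\bu$ through \eqref{eq:state}. Thus $g_k^i$ is affine and $J^i$ is a polynomial of degree at most two.

\section{Generalized Open-loop Nash Equilibrium}
The feasible profiles, and the deviations open to Player $i$, form the sets
\begin{align*}
R(x_0)&:=\{\bu \mid g_k^j(\bu)\ge0,\ k\in\K_l,\ j\in\N\},\\
\U^i(\bu^{-i})&:=\{\bv \mid g_k^i(\bv,\bu^{-i})\ge0,\ k\in\K_l\}.
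\end{align*}

\begin{definition}\label{def:golne}
A profile $\bu^\star\in R(x_0)$ is a GOLNE if $J^i(\bu^\star)\le J^i(\bv,\bu^{-i\star})$ for all $i\in\N$ and all $\bv\in\U^i(\bu^{-i\star})$. It is a \emph{joint} GOLNE if this inequality holds for all $i\in\N$ and all $\bv$ with $(\bv,\bu^{-i\star})\in R(x_0)$.
\end{definition}

\begin{remark}
In \cite{MR}, the deviation set is introduced in the joint form, in equation (6). It is then written as our $\U^i$ in equation (8c), from which LCS1 is derived. We work with $\U^i$ and return to joint GOLNE in Corollary \ref{cor:joint}.
\end{remark}

\begin{assumption}\label{ass:R}
Each $R_k^{ii}$, $k\in\K_l$, $i\in\N$, is invertible.
\end{assumption}

\subsection{Necessary conditions}\label{sec:nec}
The system LCS1 consists of the following relations, for $k\in\K_l$ and $i\in\N$:
\begin{subequations}\label{eq:lcs}
\begin{align}
&x_{k+1}^\star=A_kx_k^\star+\sum_{j\in\N}B_k^ju_k^{j\star},\label{eq:lx}\\
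&\lambda_k^i=Q_k^ix_k^\star+p_k^i+A_k'\lambda_{k+1}^i-{M_k^i}'\mu_k^i,\label{eq:ll}\\
&u_k^{i\star}=-(R_k^{ii})^{-1}\big({B_k^i}'\lambda_{k+1}^i-{N_k^{ii}}'\mu_k^i\big),\label{eq:lu}\\
&0\le g_k^i(\bu^\star)\perp\mu_k^i\ge0.\label{eq:lc}
\end{align}
\end{subequations}
The recursions \eqref{eq:lx} and \eqref{eq:ll} always start from $x_0^\star=x_0$ and $\lambda_K^i=Q_K^ix_K^\star+p_K^i$. Eliminating the controls by \eqref{eq:lu} gives the form printed in \cite[eq.~(10)]{MR}.

Fix a player $i$, any profile $\bu^\star$, and any vectors $\mu_k^i\in\R^{c_i}$. While $i$ is fixed we suppress it, so that $B_k,N_k,R_k$ stand for $B_k^i,N_k^{ii},R_k^{ii}$, and likewise for the other symbols. The Lagrangian of Player $i$ is the function of $\bv=\mathrm{col}\{v_k\}_{k\in\K_l}\in\R^{Km_i}$ given by
\begin{equation}\label{eq:L}
L(\bv):=J^i(\bv,\bu^{-i\star})-\sum_{k\in\K_l}\mu_k'\,g_k^i(\bv,\bu^{-i\star}).
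\end{equation}
Grouping its terms by stage, we have
\[
L(\bv)=\sum_{k\in\K_l}\ell_k(x_k,v_k)+\ell_K(x_K),
\]
where $x_{k+1}=A_kx_k+B_kv_k+\eta_k$, $\eta_k:=\sum_{j\ne i}B_k^ju_k^{j\star}$, and
\begin{align*}
\ell_k(x,v)&:=\tfrac12\qf{x}_{Q_k}+(p_k-M_k'\mu_k)'x\\
&\qquad+\tfrac12\qf{v}_{R_k}-\mu_k'N_kv+\gamma_k,\\
\ell_K(x)&:=\tfrac12\qf{x}_{Q_K}+p_K'x,\\
\gamma_k&:=\tfrac12\sum_{j\ne i}\qf{u_k^{j\star}}_{R_k^{ij}}
-\mu_k'\Big(r_k+\sum_{j\ne i}N_k^{ij}u_k^{j\star}\Big).
\end{align*}

\begin{lemma}\label{lem:grad}
Let Assumption \ref{ass:R} hold, and let $x_k^\star$ and $\lambda_k$ be generated by \eqref{eq:lx} and \eqref{eq:ll}. Then $\nabla L(\bu^{i\star})=0$ if and only if Player $i$'s controls satisfy \eqref{eq:lu} for all $k\in\K_l$.
\end{lemma}
\begin{proof}
Define the tails of $L$, with the controls frozen, by $T_K:=\ell_K$ and
\[
T_k(x):=\ell_k(x,u_k^{i\star})+T_{k+1}(A_kx+B_ku_k^{i\star}+\eta_k).
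\]
By the chain rule, the vectors $\nabla T_k(x_k^\star)$ satisfy \eqref{eq:ll} and its terminal condition, so they equal $\lambda_k$. If only $v_k$ is varied, $L$ is a constant plus $\ell_k(x_k^\star,v_k)+T_{k+1}(A_kx_k^\star+B_kv_k+\eta_k)$. Hence
\[
\nabla_{v_k}L(\bu^{i\star})=R_ku_k^{i\star}-N_k'\mu_k+B_k'\lambda_{k+1},
\]
which vanishes exactly when \eqref{eq:lu} holds.
\end{proof}

We use Farkas' lemma in the following form \cite[Sec.~7.3]{Schrijver}. Let $q$ and finitely many vectors $a_s$ be given. If $q'd\ge0$ whenever $a_s'd\ge0$ for all $s$, then $q$ is a non-negative combination of the $a_s$.

\begin{proposition}\label{prop:nec}
Under Assumption \ref{ass:R}, every GOLNE $\bu^\star$ is the control profile of a solution of LCS1.
\end{proposition}
\begin{proof}
Fix $i$. Let $a_s$ be the gradients, with respect to $\bu^i$, of those scalar constraints of Player $i$ that are active at $\bu^\star$. If $a_s'd\ge0$ for all $s$, then $\bu^{i\star}+td\in\U^i(\bu^{-i\star})$ for small $t>0$, because the constraints are affine. Optimality gives $\nabla_{\bu^i}J^i(\bu^\star)'d\ge0$. By Farkas' lemma,
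\begin{equation}\label{eq:kkt}
\nabla_{\bu^i}J^i(\bu^\star)=\sum_s\nu_sa_s,\qquad \nu_s\ge0.
\end{equation}
Give the active constraints the multipliers $\nu_s$ and the others zero. Then \eqref{eq:lc} holds and $\nabla L(\bu^{i\star})=0$. Define $x_k^\star$ and $\lambda_k^i$ by \eqref{eq:lx} and \eqref{eq:ll}. Lemma \ref{lem:grad} gives \eqref{eq:lu}.
\end{proof}

\subsection{Sufficient conditions}\label{sec:suff}
The next assumption is the positivity hypothesis of \cite[Theorems 4 and 5]{MR}.

\begin{assumption}\label{ass:Y}
For each player, the recursion
\begin{align}
E_k&=Q_k+A_k'E_{k+1}A_k\nonumber\\
&\qquad-A_k'E_{k+1}B_kY_k^{-1}B_k'E_{k+1}A_k,\quad E_K=Q_K,\label{eq:E}
\end{align}
has $Y_k:=R_k+B_k'E_{k+1}B_k$ positive definite for all $k\in\K_l$.
\end{assumption}

The equilibrium cost is expressed through the recursions of \cite[eq.~(15)]{MR}. In our notation they read
\begin{subequations}\label{eq:bef}
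\begin{align}
Y_kb_k&=B_k'(E_{k+1}\eta_k+e_{k+1})-N_k'\mu_k,\label{eq:b}\\
e_k&=p_k-M_k'\mu_k+A_k'(E_{k+1}\eta_k+e_{k+1})\nonumber\\
&\qquad-A_k'E_{k+1}B_kb_k,\label{eq:e}\\
f_k&=\gamma_k+\tfrac12\qf{\eta_k}_{E_{k+1}}+e_{k+1}'\eta_k+f_{k+1}\nonumber\\
&\qquad-\tfrac12\qf{b_k}_{Y_k},\label{eq:f}
\end{align}
\end{subequations}
with $e_K=p_K$ and $f_K=0$. Put $V_k(x):=\tfrac12\qf{x}_{E_k}+e_k'x+f_k$, so that $V_K=\ell_K$.

\begin{lemma}\label{lem:min}
Under Assumption \ref{ass:Y}, $\min_{\bv\in\R^{Km_i}}L(\bv)=V_0(x_0)$.
\end{lemma}
\begin{proof}
The quadratic function
\[
v\mapsto\ell_k(x,v)+V_{k+1}(A_kx+B_kv+\eta_k)
\]
has the positive definite Hessian $Y_k$. By \eqref{eq:b}, its gradient at $v=0$ is $B_k'E_{k+1}A_kx+Y_kb_k$. Its minimum is therefore
\[
\ell_k(x,0)+V_{k+1}(A_kx+\eta_k)-\tfrac12\qf{B_k'E_{k+1}A_kx+Y_kb_k}_{Y_k^{-1}}.
\]
This equals $V_k(x)$: its quadratic, linear and constant parts in $x$ are, term by term, those prescribed by \eqref{eq:E}, \eqref{eq:e} and \eqref{eq:f}. So along every trajectory
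\[
\ell_k(x_k,v_k)\ge V_k(x_k)-V_{k+1}(x_{k+1}),
\]
with equality at all stages if $v_0,v_1,\dots$ are chosen in turn as the minimizers. Sum over $k\in\K_l$ and add $\ell_K(x_K)=V_K(x_K)$.
\end{proof}

\subsubsection*{Main result}
We now combine the two lemmas.

\begin{theorem}\label{th:suff}
Let Assumptions \ref{ass:R} and \ref{ass:Y} hold. The control profile $\bu^\star$ of any solution of LCS1 is a GOLNE, and
\begin{equation}\label{eq:cost}
J^i(\bu^\star)=\tfrac12\qf{x_0}_{E_0^i}+{e_0^i}'x_0+f_0^i,\qquad i\in\N,
\end{equation}
where \eqref{eq:bef} is evaluated at that solution.
\end{theorem}
\begin{proof}
By \eqref{eq:lc}, $\bu^\star\in R(x_0)$. Fix $i$. By Lemma \ref{lem:grad}, $\bu^{i\star}$ is a stationary point of the quadratic function $L$. Thus for each direction $d$ there is a number $\kappa$ with
\[
L(\bu^{i\star}+td)=L(\bu^{i\star})+\kappa t^2,\qquad t\in\R.
\]
By Lemma \ref{lem:min}, $L$ is bounded below, so $\kappa\ge0$. Hence $\bu^{i\star}$ minimizes $L$, and for every $\bv\in\U^i(\bu^{-i\star})$,
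\[
J^i(\bu^\star)=L(\bu^{i\star})=V_0(x_0)\le L(\bv)\le J^i(\bv,\bu^{-i\star}).
\]
The first step is the complementarity in \eqref{eq:lc}, the middle two use Lemma \ref{lem:min}, and the last follows from \eqref{eq:L} since $\mu_k\ge0$ and $g_k^i(\bv,\bu^{-i\star})\ge0$. The chain contains both claims.
\end{proof}

\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:R} and \ref{ass:Y} hold. Then:
\begin{enumerate}
\item[(i)] The game has a GOLNE if and only if LCS1 is solvable.
\item[(ii)] The game has exactly one GOLNE if and only if LCS1 is solvable and all its solutions have the same controls. In particular, unique solvability of LCS1 implies uniqueness of the GOLNE. The converse holds if, for each $i$, the gradients with respect to $\bu^i$ of Player $i$'s active constraints are linearly independent at the GOLNE.
\item[(iii)] The GOLNE are exactly the profiles \eqref{eq:lu} obtained from solutions of LCS1, and their costs are given by \eqref{eq:cost}.
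\end{enumerate}
\end{theorem}
\begin{proof}
Proposition \ref{prop:nec} and Theorem \ref{th:suff} give (iii). This implies (i) and the first two statements of (ii). For the last statement, every solution of LCS1 has the unique GOLNE $\bu^\star$ as its control profile. By \eqref{eq:lc}, its multipliers vanish on the inactive constraints. By Lemma \ref{lem:grad}, the remaining ones satisfy \eqref{eq:kkt}, which determines them when the $a_s$ are independent. Then \eqref{eq:lx} and \eqref{eq:ll} determine the states and co-states.
\end{proof}

\begin{corollary}\label{cor:joint}
Theorem \ref{th:suff} holds unchanged for joint GOLNE. Theorem \ref{th:main} holds for joint GOLNE if, for each $i$, every scalar constraint that depends on $\bu^i$ is among those of Player $i$. In any game, this condition can be arranged without changing the joint GOLNE, by giving each player the constraints of all players before forming LCS1.
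\end{corollary}
\begin{proof}
If $(\bv,\bu^{-i\star})\in R(x_0)$, then $\bv\in\U^i(\bu^{-i\star})$. So every GOLNE is a joint GOLNE. Under the stated condition the reverse inclusion also holds for $\bu^\star\in R(x_0)$, since Player $i$ cannot affect the remaining constraints. The two notions then agree. Finally, copying constraints between players changes neither $R(x_0)$, nor the costs, nor Assumptions \ref{ass:R} and \ref{ass:Y}.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorems 4 and 5]{MR} imply Assumptions \ref{ass:R} and \ref{ass:Y}. We have therefore proved Theorem 4, Theorem 5(iii) and the ``if'' part of Theorem 5(i) of \cite{MR} for both notions of equilibrium. The ``only if'' part of 5(i) and the ``if'' part of 5(ii) are proved for the deviation sets from which LCS1 is derived. The ``only if'' part of 5(ii) is proved under linear independence. Section \ref{sec:examples} shows that none of these qualifications can simply be dropped.
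\end{remark}

\begin{remark}
The Jacobian of $\mathrm{col}\{g_k^i\}_{k\in\K_l}$ with respect to $\bu^i$ is block triangular, with diagonal blocks $N_k^{ii}$. The independence condition thus holds whenever the active rows of each $N_k^{ii}$ are independent, and in particular when each $N_k^{ii}$ has full \emph{row} rank. The full rank hypothesis of \cite{MR} also admits tall matrices, such as the $9\times2$ blocks of the network flow game studied there. That game does satisfy the condition of Corollary \ref{cor:joint}.
\end{remark}

\section{Numerical Illustration}\label{sec:examples}
Take two players, one stage, and scalar states and controls, with
\[
x_1=x_0+u^1+u^2,\qquad J^i=\tfrac12(u^i)^2-\theta_ix_1 .
\]
A best response of Player $i$ is the admissible action nearest to $\theta_i$. Player $i$ has the constraint $u^i\ge0$, with multiplier $\sigma_i$. The capacity constraint $1-u^1-u^2\ge0$, with multiplier $\tau_i$, is assigned either to both players or to Player 2 alone.

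For every $x_0$, the set $R(x_0)$ is a triangle. Each $N_0^{ii}$ equals $1$ or $\mathrm{col}\{1,-1\}$, and $R_0^{ii}=Y_0^i=1$. So all hypotheses of \cite[Theorem 5]{MR} hold. The co-states equal $-\theta_i$, and LCS1 reduces to
\begin{gather*}
u^i=\theta_i+\sigma_i-\tau_i,\qquad 0\le u^i\perp\sigma_i\ge0,\\
0\le1-u^1-u^2\perp\tau_i\ge0,\qquad i=1,2,
\end{gather*}
where $\tau_1$ is set to zero if Player 1 does not carry the capacity constraint.

\begin{example}
Let both players carry the capacity constraint, so that the two notions of equilibrium agree, and let $(\theta_1,\theta_2)=(2,0)$. Player 2 always responds with $0$, and Player 1 responds to $0$ with $1$. Hence $(1,0)$ is the only equilibrium. Yet $\sigma_1=0$, $\tau_1=1$, $\sigma_2=\tau_2=t$ solves LCS1 for every $t\ge0$. The ``only if'' part of \cite[Theorem 5(ii)]{MR} therefore fails for both notions. The possibility of non-unique multipliers is noted, for a Stackelberg follower, in \cite[Remark 3]{GR}.
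\end{example}

\begin{example}
Keep $(\theta_1,\theta_2)=(2,0)$, but assign the capacity constraint to Player 2 alone. Since $R(x_0)$ is unchanged, $(1,0)$ is still a joint GOLNE. However, LCS1 requires $u^1=2+\sigma_1\ge2$, which contradicts $u^2\ge0$ and $u^1+u^2\le1$. The ``only if'' part of \cite[Theorem 5(i)]{MR} therefore fails for joint GOLNE. The distinction between shared and player-specific constraints is known for static games; see, e.g., \cite[Appendix B]{JK}.
\end{example}

\begin{example}
With the same assignment, let $(\theta_1,\theta_2)=(\tfrac12,2)$. In LCS1, $u^1=\tfrac12+\sigma_1>0$ forces $\sigma_1=0$. Then $u^2\le\tfrac12$ forces $\tau_2>0$, so $u^2=\tfrac12$, $\sigma_2=0$ and $\tau_2=\tfrac32$. Thus LCS1 has exactly one solution. But $(s,1-s)$ is a joint GOLNE for every $s\in[0,\tfrac12]$, because $s$ is the point of $[0,s]$ nearest to $\tfrac12$ and $1-s$ is the point of $[0,1-s]$ nearest to $2$. The ``if'' part of \cite[Theorem 5(ii)]{MR} therefore fails for joint GOLNE.
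\end{example}

\section{Conclusions}\label{sec:concl}
Under the Riccati positivity condition of \cite{MR}, and with invertible control weights, the characterization of GOLNE and the formula for their costs follow from two facts about each player's Lagrangian. LCS1 makes it stationary, and the backward recursions compute its minimum. The reformulation as a linear complementarity problem in \cite[Theorem 6]{MR} uses only linear elimination and the sufficiency of LCS1, so it can rest on Theorem \ref{th:suff} as well. When such a problem is used to count equilibria, solutions with the same controls should be counted once.

\end{document}
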